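\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof for Self-Tuning Bandits under Covariate-Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit undergoes \emph{covariate-shift} when the law of its contexts changes while the law of rewards given a context stays the same. Suk and Kpotufe showed that a tree-based elimination procedure profits from the rounds played before such a shift, although it knows neither when the shift occurs nor how large it is.

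We give a short, self-contained proof of their regret bound, for the same procedure and under the same assumptions. One exponential moment shows that the regret of a round is at most a constant times the side length of the bin in use. One inverse moment of a bin count then gives the rate. The argument needs no concentration bound for arm-pull counts or covariate counts, and it slightly sharpens the lower-order terms.
\end{abstract}

\section{Introduction}

In a \emph{contextual bandit}, a learner repeatedly sees a context, pulls one of $K$ arms, and observes the reward of that arm alone. If mean rewards are Lipschitz in the context, then what is learned at one context carries over to its neighbors. Rounds played on one population of contexts should therefore help on a second population, to the extent that the first covers the second.

\citet{SK} made this precise. In their model, contexts follow a distribution $P_X$ for $n_P$ rounds and then a distribution $Q_X$ for $n_Q$ rounds. Their main theorem bounds the regret of the second period in terms of a margin exponent $\alpha$, the dimension $d$ of the support of $Q_X$, and a transfer exponent $\gamma$. Their procedure is told none of $n_P,\alpha,d,\gamma$, and no lower bound on a density is assumed.

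\paragraph{Analytical Goals.}
The original proof goes through four lemmas, four propositions and two corollaries, most of which deal with two difficulties. First, the procedure selects a bin by counting \emph{covariates}, whereas its estimates average over \emph{arm pulls}, and the two counts have to be compared. Second, bins may have arbitrarily small mass, so the local variance is unbounded and has to be integrated against the margin distribution. We aim to prove the whole theorem while bypassing both computations.

\paragraph{Two moment bounds.}
For the first difficulty, we write the event that an estimate is inaccurate as the event that a sum with negative drift is nonnegative. The drift depends on the \emph{probabilities} of pulling an arm, which can be read off the procedure, so the number of pulls never has to be estimated. For the second, we use the margin condition only when the selected bin is no larger than a fixed size $h$. In all other rounds, the regret is at most a multiple of $1/(1+N)$, where $N$ counts earlier covariates in the bin of size $h$ around the context. The mean of this quantity takes one line to bound, whatever the mass of the bin.

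\paragraph{Other Related Work.}
The procedure, the rate, and the plan of bounding regret by the selected bin size are due to \citet{SK}; Section~\ref{sec:outline} says which of their steps we keep. Binned policies under a margin condition were analyzed by \citet{RZ} and \citet{PR}, the latter using successive elimination \citep{EMM}. Adaptive partitions for arbitrary contexts appear in \citet{Slivkins}, and the transfer exponent comes from \citet{KM}.

Later work treats neighboring problems with other procedures. \citet{CCL} study transfer from logged data with H\"older rewards, and \citet{SK23} study changing rewards; both assume nearly uniform (target) covariates. \citet{Zhao} allow small densities through a tail condition, in a setting without shift. We know of no other proof of the theorem considered here.

Our tools are classical. Exponential supermartingales with a predictable compensator are used as in \citet{Freedman}. Inverse moments of cell counts underlie the textbook analysis of partitioning regression \citep[Chapter~4]{GKKW}, and the related average of inverse ball masses is used by \citet{PMW} for regression under covariate-shift. Applying a margin condition below a threshold and a moment bound above it is the device behind the comparison inequalities of \citet{AT}. What we add is the way these tools are applied to this procedure.

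Sections~\ref{sec:setup} and~\ref{sec:results} contain the model and the theorem. Section~\ref{sec:algo} describes the procedure and outlines the argument, which is given in full in Appendix~\ref{app:proof}.

\section{Setup}\label{sec:setup}

The model and conditions are those of \citet{SK}.

\subsection{Bandits With Covariate-Shift}

Let $[K]\doteq\{1,\dots,K\}$ be the set of arms. We take $K\ge2$, since a single arm has no regret. The covariate-reward pairs $(X_t,Y_t)\in[0,1]^D\times[0,1]^K$ are independent. Their law is $P$ for $t\le n_P$ and $Q$ for $n_P<t\le n$, where $n=n_P+n_Q$, $n_P\ge0$ and $n_Q\ge1$.

\begin{assumption}[Covariate shift]\label{as:shift}
$P$ and $Q$ share the conditional law of $Y$ given $X$. We write $f^i(x)\doteq\E[Y^i\mid X=x]$ for the common mean reward of arm $i$.
\end{assumption}

At round $t$, a policy $\pi$ sees $X_t$, chooses $\pi_t\in[K]$ using its observations so far and independent randomness, and then sees $Y_t^{\pi_t}$.

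\begin{defn}[Regret]
The regret of round $t$ and the regret after the shift are
\[
\Delta_t\doteq\max_{i\in[K]}f^i(X_t)-f^{\pi_t}(X_t)\in[0,1],
\qquad
\mathbf{R}_n^Q(\pi)\doteq\sum_{t=n_P+1}^n\Delta_t .
\]
\end{defn}

\subsection{Nonparametric Setting}

\paragraph{$\bullet$ Smoothness and Margin.}
Of the parameters below, only $\lambda$ is given to the procedure.

\begin{assumption}[Lipschitz $f$]\label{as:lip}
For some $\lambda\ge1$, we have $|f^i(x)-f^i(x')|\le\lambda\|x-x'\|_\infty$ for all $i,x,x'$.
\end{assumption}

\begin{defn}[Margin condition]\label{def:margin}
Let $g(x)$ be the difference between the two largest distinct values among $f^1(x),\dots,f^K(x)$, with $g(x)=0$ if all coincide. The {\bf margin condition} with exponent $\alpha\ge0$ asks that, for some $C_\alpha,\delta_0>0$,
\begin{equation}\label{eq:margin}
Q_X(0<g(X)\le u)\le C_\alpha u^\alpha\qquad\text{for }0<u\le\delta_0 .
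\end{equation}
\end{defn}

We replace $C_\alpha$ by $\max(C_\alpha,\delta_0^{-\alpha})$, so that \eqref{eq:margin} holds for every $u>0$.

\paragraph{$\bullet$ Size of the Support.}
For each \emph{level} $r\in\cR\doteq\{1,\frac12,\frac14,\dots\}$, let $T_r$ be the dyadic partition of $[0,1]^D$ into cubes of side $r$, called \emph{bins}. Let $T_r(x)$ be the bin of $T_r$ containing $x$. Any two bins that meet are nested.

\begin{defn}[Box dimension]\label{def:box}
For $C_d,d\ge1$, we say $Q_X$ has $(C_d,d)$ {\bf box dimension} if, for each $r\in\cR$, its support meets at most $C_dr^{-d}$ bins of $T_r$.
\end{defn}

\paragraph{$\bullet$ Size of the Shift.}
The only condition on $P_X$ is the following.

\begin{defn}[Transfer exponent]\label{def:transfer}
$P_X$ has {\bf transfer exponent} $\gamma\ge0$ with respect to $Q_X$ if, for some $C_\gamma\in(0,1]$, every $\ell_\infty$ ball $B\subseteq[0,1]^D$ of diameter $r\in(0,1]$ satisfies $P_X(B)\ge C_\gamma r^\gamma Q_X(B)$.
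\end{defn}

We apply this inequality only to bins.\footnote{As in \citet{SK}, bins count as balls. If only closed cubes are admitted, the inequality holds for bins with $2^{-D-\gamma}C_\gamma$ in place of $C_\gamma$, because every compact subset of a bin of side $r$ is covered by $2^D$ closed cubes of side $r/2$ lying in the bin.} The value $\gamma=\infty$ means that nothing is assumed. When $\gamma=\infty$ or $n_P=0$, the terms of our bounds that come from the $P$ phase are to be omitted, and we set $C_\gamma=1$.

\section{Results Overview}\label{sec:results}

The procedure takes a confidence parameter $\delta\in(0,1)$. Throughout, we write
\[
L\doteq K\log(K/\delta),\qquad\text{so that}\quad L\ge2\log2>1 .
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:shift} and~\ref{as:lip} hold, together with the conditions of Definitions~\ref{def:margin}--\ref{def:transfer}. For every $\delta\in(0,1)$, the policy $\pi$ of Algorithm~\ref{algo} satisfies
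\[
\E\,\mathbf{R}_n^Q(\pi)\le
C\,n_Q\min\left\{\left(\frac{L}{n_P}\right)^{\frac{1+\alpha}{2+\alpha+d+\gamma}},
\left(\frac{L}{n_Q}\right)^{\frac{1+\alpha}{2+\alpha+d}}\right\}+n_Q\,n\,\delta^4,
\]
where $C$ depends only on $\lambda,\alpha,C_\alpha,d,C_d,C_\gamma$.
\end{thm}

\begin{rmk}[Relation to the original statement]
Theorem~1 of \citet{SK} has the same leading term, followed by $C(L+n_Qn\delta)$ in place of $n_Qn\delta^4$. It is therefore implied by Theorem~\ref{thm:main}, including its dependence on $K$ and $\delta$. We do not revisit their lower bounds or their separate results under a strong density condition.
\end{rmk}

\begin{rmk}[Multiple shifts]
The law of the first $n_P$ covariates enters the proof in a single inequality. Changing that inequality recovers their extension to several shifts (Appendix~\ref{app:multi}).
\end{rmk}

\section{Algorithm and Analysis Overview}\label{sec:algo}

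\subsection{Algorithm Overview}

\begin{defn}[Counts and estimates]
Let $N_t(B)$ be the number of rounds $s<t$ with $X_s\in B$. A bin $B$ of side $r$ is {\bf ready} at round $t$ if $N_t(B)\ge8L/r^2$. The estimate $\hat f_t^i(B)$ is the average of $Y_s^i$ over the rounds $s<t$ with $X_s\in B$ and $\pi_s=i$, or $0$ if there are none.
\end{defn}

A larger bin has a larger count and a lower threshold, so \emph{every bin containing a ready bin is ready}. In particular, the bin $[0,1]^D$ is ready exactly when $t>\lceil8L\rceil$, and no bin is ready earlier. Algorithm~\ref{algo} is the procedure of \citet{SK} in this terminology.

\begin{algorithm}[ht]
\caption{Adaptive Bandits \citep{SK}}\label{algo}
Give every bin $B$ the candidate set $\cI_B\leftarrow[K]$. In the \emph{initial} rounds $t\le\lceil8L\rceil$, pull a uniformly random arm. In each later round $t$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
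\item {\bf Select} the smallest ready bin $B_t$ containing $X_t$, and let $r_t$ be its side.
\item {\bf Inherit:} set $\cI_{B_t}\leftarrow\bigcap_{B\supseteq B_t}\cI_B$, the intersection being over bins. Call the result $\cJ_t$.
\item {\bf Eliminate} from $\cI_{B_t}$ each $i$ with $\hat f_t^i(B_t)<\max_{j\in\cJ_t}\hat f_t^j(B_t)-8\lambda r_t$. Call the result $\cI_t$.
\item {\bf Pull} a uniformly random arm of $\cI_t$.
\end{enumerate}
\end{algorithm}

For initial rounds we put $r_t\doteq1$ and $\cI_t\doteq[K]$. If $\cI_t$ is ever empty, any arm may be pulled; the proof does not depend on this choice. Note that candidate sets never grow, and that $B_t$ and $r_t$ depend on the covariates alone.

\subsection{Outline for the Proof of Theorem~\ref{thm:main}}\label{sec:outline}

\paragraph{$\bullet$ Accuracy of the estimates.}
Until a bin is ready, its visits are initial rounds or are handled by larger bins, whose eliminations it inherits. So an arm of $\cJ_t$ had probability at least $1/K$ of being pulled at each of the first $\lceil8L/r_t^2\rceil$ visits to $B_t$. \citet{SK} use a similar observation to bound pull counts from below. Lemma~\ref{lem:accuracy} instead inserts it directly into an exponential moment of the estimation error. This replaces their Lemmas~1--3: the bias-variance bound, the proof that levels are never skipped, and the binomial comparison for pull counts.

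\paragraph{$\bullet$ From accuracy to regret.}
With accurate estimates, a best arm is never lost and $\Delta_t\le12\lambda r_t$ (Lemma~\ref{lem:regret}). This is the usual elimination argument, which we keep from the original proof.

\paragraph{$\bullet$ Averaging over the covariates.}
For any level $h$, the bound $\Delta_t\le12\lambda r_t$ and the minimality of $B_t$ give
\[
\Delta_t\lesssim h\,\one\{0<g(X_t)\lesssim h\}+\frac{L}{h\,(1+N_t(T_h(X_t)))} .
\]
The margin condition bounds the mean of the first term. The mean of the second reduces to a sum of mass ratios over bins, like the one in their Proposition~4 (Lemma~\ref{lem:round}). There is no need for a Chernoff bound on covariate counts, a separate treatment of bins of small mass, or a second threshold on the variance with its tail integration.

\begin{rmk}[Adaptive sampling]
The original proof applies Hoeffding's inequality with the pull counts held fixed. These counts depend on earlier rewards through the eliminations, so independence under that conditioning is not automatic. The question does not arise below, as we never condition on pull counts or on the survival of an arm.
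\end{rmk}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The only result we quote is Hoeffding's lemma \citep{Hoeffding}: if $V$ takes values in $[0,1]$, then $\E\,e^{\theta(V-\E V)}\le e^{\theta^2/8}$ for all real $\theta$.

\paragraph{Accuracy of the Estimates.}
Let $G$ be the event that
\[
|\hat f_t^i(B_t)-f^i(x)|\le2\lambda r_t
\qquad\text{for all non-initial }t\le n,\text{ all }i\in\cJ_t,\text{ and all }x\in B_t .
\]

\begin{lemma}\label{lem:accuracy}
$\Prob(G^c)\le n\delta^4$.
\end{lemma}

\begin{proof}
Condition on $X_1,\dots,X_n$, and fix a non-initial round $t$ and an arm $i$. Then $B\doteq B_t$, $r\doteq r_t$ and $S\doteq\{s<t:X_s\in B\}$ are fixed, and $|S|\ge8L/r^2$. Let $\cF_s$ be generated by all the covariates and by $(\pi_u,Y_u)_{u\le s}$, and put $p_s\doteq\Prob(\pi_s=i\mid\cF_{s-1})$.

If $s$ is among the first $\lceil8L/r^2\rceil$ elements of $S$, then $B$ is not ready at round $s$. So either $s$ is initial or $B_s\supsetneq B$. In both cases $\cJ_t\subseteq\cI_s$, by step (b) and because candidate sets never grow. Since $p_s\ge1/K$ whenever $i\in\cI_s$,
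\begin{equation}\label{eq:chances}
i\in\cJ_t\quad\Longrightarrow\quad\sum_{s\in S}p_s\ge\frac{8\log(K/\delta)}{r^2}.
\end{equation}

Fix a sign $\sigma\in\{-1,1\}$ and set
\[
Z_s\doteq\one\{\pi_s=i\}\,\big(\sigma(Y_s^i-f^i(X_s))-r\big).
\]
Given $\cF_{s-1}$, the reward $Y_s^i$ is independent of $\pi_s$ and has mean $f^i(X_s)$. Hoeffding's lemma with $\theta=4r\sigma$, and the inequality $e^{-2v}\le1-v/2$ for $v\in[0,1]$, give
\[
\E[e^{4rZ_s}\mid\cF_{s-1}]\le1-p_s+p_se^{-2r^2}\le1-p_sr^2/2\le e^{-p_sr^2/2}.
\]
By the tower property, $W\doteq\exp\sum_{s\in S}(4rZ_s+p_sr^2/2)$ has mean at most $1$. By \eqref{eq:chances} and Markov's inequality,
\[
\Prob\Big(i\in\cJ_t\ \text{ and }\ \sum_{s\in S}Z_s\ge0\Big)\le\Prob\big(W\ge(K/\delta)^4\big)\le(\delta/K)^4 .
\]
The union of these events over $t,i,\sigma$ has probability at most $2Kn(\delta/K)^4\le n\delta^4$.

Outside this union, let $i\in\cJ_t$ and $S_i\doteq\{s\in S:\pi_s=i\}$. The two signs together give
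\[
\Big|\sum_{s\in S_i}\big(Y_s^i-f^i(X_s)\big)\Big|<r\,|S_i| .
\]
The inequality is strict, so $S_i$ is nonempty. Divide by $|S_i|$ and use $|f^i(X_s)-f^i(x)|\le\lambda r$ for $x\in B$. This yields $|\hat f_t^i(B)-f^i(x)|\le r+\lambda r\le2\lambda r$.
\end{proof}

\paragraph{From Accuracy to Regret.}
The next step is deterministic.

\begin{lemma}\label{lem:regret}
On $G$, we have $\Delta_t\le12\lambda r_t$ for all $t\le n$.
\end{lemma}

\begin{proof}
In initial rounds $r_t=1$ and the claim is trivial. Otherwise let $i^*$ be a best arm at $x\doteq X_t$. Suppose that by round $t$ it is removed from the candidate set of some bin containing $x$, and consider the first such removal. Step (b) only copies earlier removals from larger bins, so the removal occurs in step (c) of a round $s$ with $x\in B_s$ and $i^*\in\cJ_s$. But on $G$, every $j\in\cJ_s$ satisfies
\[
\hat f_s^j(B_s)-\hat f_s^{i^*}(B_s)\le f^j(x)-f^{i^*}(x)+4\lambda r_s\le4\lambda r_s,
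\]
so step (c) keeps $i^*$, a contradiction. Hence $i^*\in\cI_t$. Since $\pi_t$ also survives step (c) of round $t$,
\[
\Delta_t\le\hat f_t^{i^*}(B_t)-\hat f_t^{\pi_t}(B_t)+4\lambda r_t\le12\lambda r_t .\qedhere
\]
\end{proof}

\paragraph{Averaging over the Covariates.}
The distributions $P_X$ and $Q_X$ now enter for the first time.

\begin{lemma}\label{lem:round}
Let $t=n_P+\tau$ with $1\le\tau\le n_Q$. For every $h\in\cR$,
\[
\E[\Delta_t\one_G]\le C_\alpha(12\lambda h)^{1+\alpha}+\frac{400\,\lambda C_dL}{h^{1+d}\,(\tau+C_\gamma n_Ph^\gamma)} .
\]
\end{lemma}

\begin{proof}
Let $N\doteq N_t(T_h(X_t))$. If $r_t>h$, then the bin $T_{r_t/2}(X_t)$ contains $T_h(X_t)$ and is not ready. Thus $N<32L/r_t^2$, so $r_t^2(1+N)\le33L$ and
\[
r_t\le\frac{r_t^2}{2h}\le\frac{33L}{2h(1+N)} .
\]
If $r_t\le h$, we use instead that $\Delta_t>0$ implies $0<g(X_t)\le\Delta_t$. In both cases Lemma~\ref{lem:regret} gives
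\begin{equation}\label{eq:pointwise}
\Delta_t\one_G\le12\lambda h\,\one\{0<g(X_t)\le12\lambda h\}+\frac{200\,\lambda L}{h(1+N)} .
\end{equation}
By \eqref{eq:margin}, the first term has mean at most $C_\alpha(12\lambda h)^{1+\alpha}$.

For the second term, fix $B\in T_h$. The count $N_t(B)$ is a sum of independent indicators. Writing $\mu_B$ for its mean, we have $\E(1-u)^{N_t(B)}\le e^{-u\mu_B}$ for $u\in[0,1]$, and so
\[
\E\,\frac1{1+N_t(B)}=\int_0^1\E(1-u)^{N_t(B)}\,du\le\min\Big(1,\frac1{\mu_B}\Big)\le\frac2{1+\mu_B}.
\]
By the definition of the transfer exponent,
\begin{equation}\label{eq:mass}
1+\mu_B=1+(\tau-1)Q_X(B)+n_PP_X(B)\ge(\tau+C_\gamma n_Ph^\gamma)\,Q_X(B).
\end{equation}
Now $X_t\sim Q_X$ is independent of the earlier covariates, and at most $C_dh^{-d}$ bins of $T_h$ have positive $Q_X$-mass. Therefore
\[
\E\,\frac1{1+N}=\sum_{B\in T_h}Q_X(B)\,\E\,\frac1{1+N_t(B)}\le\frac{2C_dh^{-d}}{\tau+C_\gamma n_Ph^\gamma}.
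\]
Taking expectations in \eqref{eq:pointwise} finishes the proof.
\end{proof}

\paragraph{Choosing $h$ and Summing over Rounds.}
For $t=n_P+\tau$, let
\[
\rho_\tau\doteq\min\Big\{(L/n_P)^{\frac1{2+\alpha+d+\gamma}},\ (L/\tau)^{\frac1{2+\alpha+d}}\Big\}.
\]
If $\rho_\tau\le1$, take $h\in\cR$ with $\rho_\tau\le h<2\rho_\tau$. The inequality $h\ge\rho_\tau$ says that $L\le h^{2+\alpha+d}\max(\tau,n_Ph^\gamma)$. Since $C_\gamma\le1$, Lemma~\ref{lem:round} gives
\[
\E[\Delta_t\one_G]\le C_0\,\rho_\tau^{1+\alpha},
\qquad
C_0\doteq2^{1+\alpha}\big(C_\alpha(12\lambda)^{1+\alpha}+400\lambda C_d/C_\gamma\big).
\]
If $\rho_\tau>1$, the same bound holds because $\Delta_t\le1$. Also $\E[\Delta_t\one_{G^c}]\le n\delta^4$ by Lemma~\ref{lem:accuracy}.

Finally, let $\beta\doteq\frac{1+\alpha}{2+\alpha+d}<1$, so that $\sum_{\tau\le n_Q}\tau^{-\beta}\le n_Q^{1-\beta}/(1-\beta)$. A sum of minima is at most the minimum of the sums, hence
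\[
\E\,\mathbf{R}_n^Q(\pi)\le\sum_{\tau=1}^{n_Q}\big(C_0\rho_\tau^{1+\alpha}+n\delta^4\big)
\le\frac{C_0\,n_Q}{1-\beta}\min\Big\{(L/n_P)^{\frac{1+\alpha}{2+\alpha+d+\gamma}},\ (L/n_Q)^{\beta}\Big\}+n_Qn\delta^4 .
\]
This proves Theorem~\ref{thm:main} with $C=C_0/(1-\beta)$.\hfill$\blacksquare$

\section{Multiple Shifts}\label{app:multi}

Suppose the first $n_P$ rounds consist of phases of lengths $n_1,\dots,n_m\ge1$, with laws $P_1,\dots,P_m$ that all share the conditional law of $Y$ given $X$ with $Q$. Suppose the covariate marginal $P_{j,X}$ has transfer exponent $\gamma_j$ with respect to $Q_X$, and let $C_\gamma$ be the smallest of the associated constants. The next statement implies Theorem~2 of \citet{SK}.

\begin{thm}
In this setting, Theorem~\ref{thm:main} holds with $\gamma$ replaced by $\bar\gamma\doteq\sum_{j=1}^m n_j\gamma_j/n_P$.
\end{thm}

\begin{proof}
Only \eqref{eq:mass} involves the law of the first $n_P$ covariates. If $\bar\gamma=\infty$, their contribution is dropped as before. Otherwise, by convexity of $v\mapsto h^v$, the term $n_PP_X(B)$ there becomes
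\[
\sum_{j=1}^mn_jP_{j,X}(B)\ge C_\gamma Q_X(B)\sum_{j=1}^mn_jh^{\gamma_j}\ge C_\gamma n_Ph^{\bar\gamma}\,Q_X(B).
\]
So \eqref{eq:mass} holds with $\bar\gamma$, and the rest of Appendix~\ref{app:proof} is unchanged.
\end{proof}

\end{document}
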